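\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\Ric}{\mathrm{Ric}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\esc}{\epsilon_{\mathrm{score}}}

\title{Exact Geodesic Random Walks for Riemannian Diffusion\\ under a Ricci Lower Bound}
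\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian diffusion models add noise by Brownian motion, whose transition law has no closed form on a general manifold. The usual substitute is a geodesic random walk, and the best existing sampling guarantee spends $\tilde O(d^4T/\epsilon^2)$ steps of this walk to reach total variation error $\epsilon$. We show that, under nonnegative Ricci curvature, the walk has no error at all if each step is stopped when the Jacobian of the exponential map falls below an independent uniform variable. With a change of clock, the same holds under any Ricci lower bound. The walk never rejects, has the law of Brownian motion at every fixed time, and has a cost controlled by the Ricci lower bound and the volume of balls alone. Under bounded geometry it takes $O(1+d^2T)$ steps in expectation. Its last step gives an exact Tweedie formula, and hence unbiased denoising score matching without the heat kernel. Conversely, Gaussian geodesic steps admit an exact stopping rule only under nonnegative Ricci curvature, and our rule gives the longest such steps. Finally, we simulate any bounded drift exactly and obtain a reverse sampler with $\tilde O(d+d^2T)$ geodesic steps and polylogarithmic dependence on $1/\epsilon$. On spheres, tori and rotation groups it uses $\tilde O(d)$ geodesic steps and $\tilde O(d)$ score evaluations.
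\end{abstract}

\section{Introduction}

Diffusion models \citep{ho2020,song2021} generate data by reversing a noising process. In Euclidean space, two identities make them easy to train. A noisy sample at any time is obtained from one Gaussian vector, and Tweedie's formula turns that vector into an unbiased regression target for the score \citep{vincent2011}.

Directions, rotations, torsion angles and covariance matrices live on Riemannian manifolds, and diffusion models have been extended to this setting by using Riemannian Brownian motion as the noise \citep{debortoli2022,huang2022}. Both identities are lost in the extension. Outside special spaces, Brownian motion is replaced by a geodesic random walk with small steps, and the conditional score is replaced by a short-time or numerical approximation.

The first replacement dominates the known complexity bounds. \citet{liu2026} proved that $\tilde O(d/\epsilon^2)$ score evaluations suffice under nonnegative Ricci curvature, given an oracle that simulates drifted Brownian motion exactly. Approximating that oracle by a geodesic random walk costs them $\tilde O(d^4T/\epsilon^2)$ steps, and requires bounds on four derivatives of the curvature tensor. This leaves a basic question: does curvature force a simulation error, or can the exact oracle be built at a modest cost?

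We show that it can be built, and that for Brownian motion a small change to the geodesic random walk is enough. Suppose that $\Ric\ge0$. At the current point $x$, draw a standard Gaussian tangent vector $\xi$ and a uniform variable $U$. Move along $s\mapsto\exp_x(\sqrt s\,\xi)$ until the Jacobian of $\exp_x$ drops to $U$ or the geodesic stops being minimizing. Then start again from the point reached. At every time $t$, the position of this walk is distributed exactly as Brownian motion at time $t$.

\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{An exact geodesic random walk.} We prove the statement above and extend it to any Ricci lower bound, on compact and noncompact manifolds (Theorem~\ref{thm:walk}). The bound on the number of steps involves no upper curvature bound, no derivative of the curvature and no injectivity radius. In the setting of \citet{liu2026} it is $O(1+d^2T)$.

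\item \textbf{An exact Tweedie formula.} The score of the heat flow is $-2$ times the conditional mean velocity of the walk (Theorem~\ref{thm:tweedie}). For $\Ric\ge0$, this says that the usual short-time training target becomes exact when it points to the last turning point of the walk in place of the data point.

\item \textbf{A converse.} On a compact manifold, Gaussian steps along minimizing geodesics have an exact stopping rule at every point if and only if $\Ric\ge0$. No exact rule gives longer steps than ours, and every walk made of such steps needs $\Omega(d^2T)$ of them on the unit sphere (Theorem~\ref{thm:converse}).

\item \textbf{The reverse process.} The walk extends to gradient drifts (Theorem~\ref{thm:gradient}). Under bounded curvature, a second construction simulates every bounded measurable drift exactly (Theorem~\ref{thm:drift}), which supplies the oracle of \citet{liu2026}. It yields a sampler that improves both of their complexity bounds and depends only polylogarithmically on $1/\epsilon$ (Corollary~\ref{cor:sampler} and Table~\ref{tab}).
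\end{itemize}

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
\hline
 & Manifold & \# Score Evaluations & \# Geodesic Steps\\
\hline
\citet{xu2026} & general & $\mathrm{poly}(d,T,\delta^{-1})/\epsilon^2$ & $\mathrm{poly}(d,T,\delta^{-1})/\epsilon^2$\\
\citet{liu2026} & general & $d^2T^2/\epsilon^2$ & $d^4T/\epsilon^2$\\
\citet{liu2026} & $\Ric\ge0$ & $d/\epsilon^2+d^2T/\epsilon+d^{7/3}T/\epsilon^{2/3}$ & $d^4T/\epsilon^2$\\
\hline
\textbf{This work} & general & $d+d^2T$ & $d+d^2T$\\
\textbf{This work} & $\Ric\ge0$ & $d+d^{3/2}\sqrt T$ & $d+d^2T$\\
\textbf{This work} & $\mathbb S^d$, $\mathbb T^d$, $\mathrm{SO}(n)$ & $d$ & $d$\\
\hline
\end{tabular}
\caption{Cost of reverse sampling to total variation error $\epsilon$, up to logarithmic factors. Except in the last row, the bounds on diameter, injectivity radius and curvature are treated as constants. Our counts are expectations, our steps use the Jacobian of the exponential map (Section~\ref{sec:algorithm}), and our score error is integrated over time (Assumption~\ref{as:score}).}
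\label{tab}
\end{table}

\section{Related Works}

\paragraph{Riemannian Diffusion Models.}
Geodesic random walks converge to Brownian motion as the step size vanishes \citep{jorgensen1975}. Polynomial guarantees for the resulting samplers are due to \citet{xu2026} and \citet{liu2026}. The Riemannian proximal sampler of \citet{guan2025} also assumes an oracle for Brownian increments. Special samplers exist for spheres \citep{mijatovic2020} and symmetric spaces \citep{lou2023}.

For training, \citet{debortoli2022} use spectral expansions, Varadhan's asymptotics, or the divergence of the network. \citet{morimoto2026} constructs targets that are unbiased for the score of a discretized walk. \citet{jaffe2026} give a Tweedie formula for Riemannian Gaussian noise, and \citet{chenlipman2024} avoid the heat flow by regressing on the velocity of geodesic interpolants. Our formula is also a regression on a velocity, but its marginals are those of the heat flow itself.

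\paragraph{Exact and High-Accuracy Simulation in Euclidean Spaces.}
\citet{beskos2005} introduced exact rejection sampling for one-dimensional diffusions. \citet{blanchet2020} treated multivariate diffusions, with infinite expected cost. \citet{blanchet2026} reached finite expected cost by combining a parametrix expansion with rejection, with constants whose dependence on the dimension is not specified. These methods need quantitative regularity of the coefficients in coordinates, which the hypotheses of Theorem~\ref{thm:walk} do not supply.

For Euclidean diffusion models, \citet{ccdr2026} obtained $\tilde O(d)$ score evaluations with polylogarithmic dependence on $1/\epsilon$. For sufficiently accurate scores, \citet{settling2026} and \citet{wangzhang2026} reached $\tilde O(\sqrt d)$, matching the lower bound of \citet{xun2026}. Both upper bounds use a parametrix corrector. The method of Theorem~\ref{thm:drift} belongs to the same family, and what it adds is an intrinsic kernel with an explicit cost in dimension and curvature.

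\paragraph{Comparison Geometry and Mean-Value Walks.}
Our walk is motivated by the observation of \citet{cheeger1981} that a Gaussian function of the distance is a subsolution of the heat equation when $\Ric\ge0$. Reading a subsolution as the law of a stopped process goes back to \citet{rost1971}. Exact mean-value steps underlie the walk on spheres \citep{muller1956}, its variable-coefficient versions based on Levi functions with nonnegative remainder \citep{ermakov1989}, and the walk on the boundary of a convex domain \citep{sabelfeld1994}. To our knowledge, the Jacobian stopping rule, its Tweedie formula and its converse are new.

\section{Problem Formulation: Noising and Denoising on Manifolds}

\subsection{The Euclidean Identities}

Let $Z_0\sim p_0$ on $\mathbb R^d$, and let $\xi$ be an independent standard Gaussian vector. The curve $Z_t=Z_0+\sqrt t\,\xi$ has the same marginal densities $p_t$ as Brownian motion started from $p_0$, and Tweedie's formula reads
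\begin{equation}\label{eq:euclid}
\nabla\log p_t(Z_t)=\E\Big[\frac{Z_0-Z_t}{t}\,\Big|\,Z_t\Big]=-2\,\E[\dot Z_t\mid Z_t].
\end{equation}
Our aim is a piecewise geodesic curve on a manifold with the same two properties.

\subsection{Diffusion Models on Riemannian Manifolds}

Let $\M$ be a smooth, complete, connected Riemannian manifold without boundary, of dimension $d\ge2$, with distance $\rho$. Brownian motion $B_t$ has generator $\frac12\Delta$ and semigroup $P_t$. Given an arbitrary data distribution $p_0$, let $p_t$ be the density at time $t$ of Brownian motion started from $p_0$. For a horizon $T$, the reverse process solves
\begin{equation}\label{eq:reverse}
\dif Y_t=\nabla\log p_{T-t}(Y_t)\dif t+\dif B_t,\qquad Y_0\sim p_T,
\end{equation}
and $Y_{T-\delta}\sim p_\delta$ for an early-stopping time $0<\delta<T$ \citep{debortoli2022}. We use (\ref{eq:reverse}) only on compact manifolds. A sampler has access to an estimate $\hat s_t\approx\nabla\log p_t$.

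The oracle assumed by \citet{liu2026} takes a drift $b$, a starting point and a duration, and returns an exact sample of the endpoint of
\begin{equation}\label{eq:sde}
\dif X_t=b_t(X_t)\dif t+\dif B_t .
\end{equation}

\subsection{The Jacobian-Stopped Geodesic Walk}\label{sec:algorithm}

For $v\in T_x\M$, let $J_x(v)=|\det(\dif\exp_x)_v|$ if $\|v\|$ is smaller than the cut distance in the direction of $v$, and let $J_x(v)=0$ otherwise. Suppose that $\Ric\ge-\kappa$ for a known $\kappa\ge0$. Define a weight and a clock by
\begin{equation}\label{eq:weight}
W_x(v)=J_x(v)\,e^{-\kappa\|v\|^2/6},\qquad \ell(s)=\frac3\kappa\big(e^{\kappa s/3}-1\big).
\end{equation}
For $\kappa=0$ these are $W_x=J_x$ and $\ell(s)=s$. Along each ray from the origin, $W_x$ starts at $1$ and is nonincreasing (Lemma~\ref{lem:jacobian}). Algorithm~\ref{alg:walk} uses it as the survival probability of a step.

\begin{algorithm}[htbp]
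\caption{Jacobian-stopped geodesic walk.}\label{alg:walk}
\begin{algorithmic}[1]
\Require $x_0\sim p_0$, $\kappa\ge0$. Set $t_0=0$.
\For{$k=0,1,2,\dots$}
\State Draw a standard Gaussian $\xi_k\in T_{x_k}\M$ and an independent $U_k\sim\mathrm{Unif}(0,1)$.
\State $R_k\gets\inf\{u>0:W_{x_k}(u\,\xi_k/\|\xi_k\|)\le U_k\}$. \Comment{length of the step}
\State $\tau_k\gets\ell^{-1}(R_k^2/\|\xi_k\|^2)$ and $t_{k+1}\gets t_k+\tau_k$. \Comment{duration of the step}
\State $Z_t\gets\exp_{x_k}\big(\sqrt{\ell(t-t_k)}\,\xi_k\big)$ for $t_k\le t\le t_{k+1}$, and $x_{k+1}\gets Z_{t_{k+1}}$.
\EndFor
\end{algorithmic}
\end{algorithm}

A step with $R_k=\infty$ is the last one. Producing $(Z_t)_{t\le T}$ takes $N_T=\#\{k\ge0:t_k<T\}$ steps. In $\mathbb R^d$ the first step never ends, and we recover the curve in (\ref{eq:euclid}). On the unit sphere, $R_k\in(0,\pi)$ solves $(\sin R_k/R_k)^{d-1}=U_k$.

\paragraph{Cost model.}
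As usual in exact simulation, we work with exact real arithmetic. One \emph{geodesic step} follows one geodesic segment together with the Jacobi fields along it, which give $J$ and its radial derivative from either endpoint. This is in general more work than evaluating $\exp$ alone, although the formulas are explicit on symmetric spaces. A step of Algorithm~\ref{alg:walk} also locates the point where a monotone function of one variable crosses a level, and so must detect when a geodesic stops being minimizing. The algorithm of Theorem~\ref{thm:drift} needs neither of these two operations.

\section{Exact Simulation and Denoising under a Ricci Lower Bound}

The results on the walk use the following geometric assumption.

\begin{assumption}\label{as:ricci}
There are $\kappa\ge0$, $r>0$ and $\nu\in(0,1]$ with $\kappa r^2\le1$ such that:
\begin{itemize}
\item \textbf{Ricci lower bound.} $\Ric\ge-\kappa$.
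\item \textbf{Volume lower bound.} Every ball of radius $r$ has volume at least $\nu\,\omega_dr^d$, where $\omega_d$ is the volume of the Euclidean unit ball.
\end{itemize}
\end{assumption}

Every compact manifold and every homogeneous manifold satisfies Assumption~\ref{as:ricci}. This includes hyperbolic spaces and the manifold of positive definite matrices. The algorithm uses only $\kappa$.

\begin{theorem}[Exact simulation]\label{thm:walk}
Under Assumption~\ref{as:ricci}, the walk of Algorithm~\ref{alg:walk} satisfies
\[
Z_t\sim p_t\qquad\text{for every }t>0 .
\]
For every $T>0$, the number of steps $N_T$ has exponential tails, and
\[
\E[N_T]\le\frac3\nu\Big\lceil\frac{3dT}{r^2}\Big\rceil .
\]
\end{theorem}

The theorem concerns the marginal at each time. To sample a Brownian skeleton $(B_{s_1},\dots,B_{s_m})$, restart the walk at each $s_i$. If the sectional curvature and the injectivity radius are bounded independently of $d$, Lemma~\ref{lem:jacobian} gives $r^{-2}=O(d)$ with $\nu=e^{-1/6}$, so that $\E[N_T]=O(1+d^2T)$. The bound can also stay uniform while the curvature blows up, as it does for smooth convex surfaces converging to the surface of a cube.

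The next result is the Riemannian version of (\ref{eq:euclid}). Let $\sigma_t=\max\{t_k:t_k<t\}$ be the last turning time before $t$.

\begin{theorem}[Exact Tweedie formula]\label{thm:tweedie}
Under Assumption~\ref{as:ricci}, for every $t>0$ the velocity $\dot Z_t$ exists almost surely, is integrable, and satisfies
\[
\nabla\log p_t(Z_t)=-2\,\E[\dot Z_t\mid Z_t]
=\E\Big[\Big(\frac1{\ell(t-\sigma_t)}+\frac\kappa3\Big)\log_{Z_t}(Z_{\sigma_t})\,\Big|\,Z_t\Big].
\]
\end{theorem}

For $\kappa=0$ the target is $\log_{Z_t}(Z_{\sigma_t})/(t-\sigma_t)$, whereas Varadhan's approximation uses $\log_{Z_t}(Z_0)/t$. The velocity is large just after a turn, and we do not claim that it is square integrable. Choosing the training time by arc length removes this difficulty.

\begin{corollary}[Unbiased score matching]\label{cor:loss}
Suppose that Assumption~\ref{as:ricci} holds and $\|\hat s\|\le G$. Let $\Len=\int_\delta^T\|\dot Z_t\|\dif t$. Given the walk, draw $t$ uniformly from $[\delta,T]$, and draw $t'\in[\delta,T]$ with density $\|\dot Z_{t'}\|/\Len$. Then
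\[
\hat{\mathcal L}=(T-\delta)\|\hat s_t(Z_t)\|^2+4\,\Len\cdot\big\langle\hat s_{t'}(Z_{t'}),\dot Z_{t'}/\|\dot Z_{t'}\|\big\rangle
\]
has mean $\int_\delta^T\E_{p_t}\big[\|\hat s_t\|^2-2\langle\hat s_t,\nabla\log p_t\rangle\big]\dif t$ and second moment $O(T^2G^4+G^2dT\,\E[N_T])$.
\end{corollary}

This mean is the integrated squared score error, up to a constant independent of $\hat s$. The estimator uses two evaluations of the network and does not involve its divergence.

We now ask whether another stopping rule could do better.

\begin{definition}\label{def:rule}
Fix $x\in\M$, a standard Gaussian $\xi\in T_x\M$, and $Z_s=\exp_x(\sqrt s\,\xi)$. An \emph{exact stopping rule at $x$} is a random time $\tau\ge0$, defined jointly with $\xi$, such that $\PP(\tau>0)>0$, the geodesic $(Z_s)_{s<\tau}$ is minimizing, and
\[
\E\big[P_{t-t\wedge\tau}\phi(Z_{t\wedge\tau})\big]=P_t\phi(x)\qquad\text{for all }t>0\text{ and }\phi\in C_c^\infty(\M).
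\]
\end{definition}

In words, replacing the first $\tau$ units of Brownian motion by the geodesic step changes none of its marginals.

\begin{theorem}[Converse]\label{thm:converse}
Let $\M$ be compact.
\begin{enumerate}
\item Exact stopping rules exist at every point of $\M$ if and only if $\Ric\ge0$.
\item Every exact stopping rule at $x$ satisfies $\PP(\tau>s\mid\xi)=a(s)J_x(\sqrt s\,\xi)$ for a deterministic function $a$ with values in $[0,1]$. The rule of Algorithm~\ref{alg:walk} with $\kappa=0$ has $a\equiv1$.
\item If $\Ric\ge\kappa_0>0$ and $d\ge3$, any walk that concatenates such steps has $\E[N_T]\ge(d-2)\kappa_0T/6$.
\end{enumerate}
\end{theorem}

On the unit sphere $\kappa_0=d-1$, so the order $d^2T$ in Theorem~\ref{thm:walk} is sharp for this class of walks. The lower bound does not apply to arbitrary algorithms. Appendix~\ref{app:step} proves the one-step identity behind this section, and Appendices~\ref{app:walk} and~\ref{app:converse} complete the proofs.

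\section{Exact Simulation with Drift and the Reverse Sampler}

In this section $\M$ is compact, with diameter at most $D$. A gradient drift can be absorbed into the stopping rule. Let $f$ be smooth with $\|\nabla f\|\le G$. In Algorithm~\ref{alg:walk}, use the clock defined by
\begin{equation}\label{eq:clockf}
\ell'=1+\kappa\ell/3+2G\sqrt{\ell/d},\qquad\ell(0)=0,
\end{equation}
and stop the step $Z_s=\exp_x(\sqrt{\ell(s)}\,\xi)$ at the first $s$ for which
\begin{equation}\label{eq:stopf}
W_x\big(\sqrt{\ell(s)}\,\xi\big)\exp\Big(2f(Z_s)-2f(x)-G\sqrt{\ell(s)/d}\,\big(\|\xi\|^2+d\big)\Big)\le U .
\end{equation}

\begin{theorem}\label{thm:gradient}
Under Assumption~\ref{as:ricci}, this walk has at every time the law of the solution of (\ref{eq:sde}) with $b=\nabla f$ and the same initial distribution. It satisfies $\E[N_T]=O\big(\nu^{-1}(1+dT(r^{-2}+G^2))\big)$.
\end{theorem}

A learned score depends on time and need not be a gradient. To handle such drifts we use two-sided curvature bounds.

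\begin{assumption}\label{as:bounded}
The sectional curvatures lie in $[-K,K]$, the injectivity radius is at least $r_i$, and $-\kappa\le\Ric\le\bar\kappa$ with $0\le\kappa\le\bar\kappa$. We write
\[
\Lambda=\bar\kappa+\sqrt d\,K+r_i^{-2}.
\]
\end{assumption}

No derivative of the curvature appears. Since one can take $\bar\kappa=dK$, we have $\Lambda=O(d)$ when $K$ and $r_i$ are constants.

\begin{theorem}\label{thm:drift}
Suppose that Assumption~\ref{as:bounded} holds, and let $b$ be a Borel time-dependent vector field with $\|b\|\le G$. Fix $\lambda\in[1,d]$ and $T>0$, and put $n=\lceil CT(d\Lambda+\lambda G^2)\rceil$, where $C$ is a sufficiently large universal constant. There is an algorithm that, from any starting point, uses in expectation
\[
O(n)\ \text{geodesic steps}\qquad\text{and}\qquad O\big(G\sqrt{\lambda Tn}\big)\ \text{evaluations of }b,
\]
and whose output is within $ne^{-\lambda}$ in total variation of the solution of (\ref{eq:sde}) at time $T$. For $\lambda=d$ the output is exact.
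\end{theorem}

The algorithm and the proof are in Appendix~\ref{app:drift}. The exact version costs $O(1+dT(\Lambda+G^2))$. The frozen drifts of \citet{liu2026} are bounded, so it implements their oracle, and their Theorem~4.3 applies with no added simulation error. There is also no need to freeze the drift, because we can simulate the learned reverse equation directly.

\begin{assumption}[Score error]\label{as:score}
$\int_\delta^T\E_{x\sim p_t}\|\hat s_t(x)-\nabla\log p_t(x)\|^2\dif t\le\esc^2$.
\end{assumption}

\citet{liu2026} assume the corresponding sum over a time grid. We use the integral because our sampler evaluates the score at random times. It is the objective of Corollary~\ref{cor:loss}.

\begin{corollary}\label{cor:sampler}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:score} hold and that $\kappa D^2=O(d)$. For every $\epsilon\in(0,1)$ there is a sampler, started from any distribution $\hat q_0$, whose output law $\hat q$ satisfies
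\[
\TV(p_\delta,\hat q)\le\TV(p_T,\hat q_0)+\esc+2\epsilon .
\]
In expectation it uses
\[
\tilde O\big(d(1+\Lambda T)\big)\ \text{geodesic steps}\qquad\text{and}\qquad
\tilde O\big(d\sqrt{(1+\kappa T)(1+\Lambda T)}\big)\ \text{score evaluations},
\]
where $\tilde O$ hides polylogarithmic factors in $d$, $T/\delta$, $D^2/\delta$, $\Lambda T$ and $1/\epsilon$.
\end{corollary}

The condition $\kappa D^2=O(d)$ holds whenever $\Ric\ge0$, and also whenever $D$ and $K$ are constants. Taking $\Lambda=O(d)$ gives the first two of our rows in Table~\ref{tab}. Since $d^{3/2}\sqrt T\le d+d^2T$, our score count for $\Ric\ge0$ is at most the full bound of \citet{liu2026}, up to logarithms, even for constant $\epsilon$.

\paragraph{Remark on the time horizon $T$.}
Let $\hat q_0$ be uniform. If $\Ric\ge\kappa_0>0$, the log-Harnack inequality \citep{wang2014} gives $\KL(p_T\Vert\hat q_0)\le\kappa_0D^2/(2(e^{\kappa_0T}-1))$, so $T=\kappa_0^{-1}\log(1+\kappa_0D^2/\epsilon^2)$ suffices. On $\mathbb S^d$ we have $\kappa_0=d-1$ and $\Lambda=O(d)$. On $\mathrm{SO}(n)$ with $n\ge3$ and metric $\frac12\tr(A^\top A')$, we have $\Ric=(n-2)/2$, $K\le1$ and $r_i=\pi$, so $\Lambda=O(n)$. On $\mathbb T^d=(\mathbb S^1)^d$ we have $\Lambda=O(1)$, and $T=O(\log(d/\epsilon))$ suffices. In all three cases $\Lambda T=O(\log(d/\epsilon))$, so both costs are $\tilde O(d)$.

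\section{Conclusion}

A geodesic random walk reproduces the heat flow exactly once its steps are stopped according to the Jacobian of the exponential map. This gives exact noising and an unbiased denoising target under a Ricci lower bound and a volume lower bound. With bounded curvature, the reverse equation can also be simulated exactly. On spheres, tori and rotation groups, our sampler uses nearly linearly many geodesic steps and score evaluations.

We leave three questions open. Our score count does not reach the Euclidean rate $\tilde O(\sqrt d)$, and we do not know whether that rate is compatible with our number of geodesic steps. Our lower bound covers only the walks of Definition~\ref{def:rule}. Finally, the uniformity of Theorem~\ref{thm:walk} suggests that the walk should exist on singular spaces with a Ricci lower bound.

\appendix

\section*{Notations}

Densities and integrals on $\M$ refer to the Riemannian volume. We write $\gamma_s(v)=(2\pi s)^{-d/2}e^{-\|v\|^2/2s}$ for the Gaussian density on a tangent space. The map $\exp_x$ is a diffeomorphism from the open set $\{J_x>0\}$ onto the complement of the cut locus of $x$, and $\log_x$ denotes its inverse. On this set $\rho(x,\exp_xv)=\|v\|$. The cut locus has volume zero, so
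\begin{equation}\label{eq:change}
\int_{T_x\M}\phi(\exp_xv)J_x(v)\dif v=\int_\M\phi(y)\dif y .
\end{equation}
See \citet{petersen2016} for these facts and for the comparison theorems used below. For the walk, $\mathcal F_k$ is the $\sigma$-field generated by $x_0$ and $(\xi_j,U_j)_{j<k}$. Note that $\{k<N_T\}=\{t_k<T\}\in\mathcal F_k$.

\section{The One-Step Identity}\label{app:step}

The Jacobian in the survival probability cancels the Jacobian in (\ref{eq:change}). A step that is still running therefore has a density that depends only on the distance to its starting point. The clock $\ell$ makes its velocity equal to $-\frac12$ times the score of that density.

\begin{lemma}\label{lem:step}
Suppose that $\Ric\ge-\kappa$. Let $Z_s=\exp_x(\sqrt{\ell(s)}\,\xi)$ be one step of Algorithm~\ref{alg:walk}, with duration $\tau$, and fix $s>0$. On the event $\{\tau>s\}$, the point $Z_s$ has density
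\begin{equation}\label{eq:q}
q_s(x,y)=(2\pi\ell(s))^{-d/2}\exp\Big(-\frac{\ell'(s)}{2\ell(s)}\rho(x,y)^2\Big).
\end{equation}
Moreover, for every bounded smooth vector field $V$ with bounded divergence,
\begin{equation}\label{eq:stein}
\E\big[\one_{\tau>s}\langle V(Z_s),\dot Z_s\rangle\big]=\tfrac12\E\big[\one_{\tau>s}\dv V(Z_s)\big].
\end{equation}
\end{lemma}

\begin{proof}
Write $\ell=\ell(s)$. Along rays, $W_x$ is nonincreasing by Lemma~\ref{lem:jacobian}, and it is right-continuous. Hence $\{\tau>s\}=\{U<W_x(\sqrt\ell\,\xi)\}$. For bounded $\phi$, equation (\ref{eq:change}) gives
\[
\E[\one_{\tau>s}\phi(Z_s)]=\int_{T_x\M}\phi(\exp_xv)\,\gamma_\ell(v)e^{-\kappa\|v\|^2/6}J_x(v)\dif v=\int_\M\phi(y)q_s(x,y)\dif y,
\]
where we used $\ell'/\ell=1/\ell+\kappa/3$.

On $\{\tau>s\}$ the step has not reached the cut locus, and $\rho:=\rho(x,Z_s)=\sqrt\ell\,\|\xi\|$. Therefore
\begin{equation}\label{eq:velocity}
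\dot Z_s=\frac{\ell'}{2\ell}\,\rho\nabla\rho=-\frac{\ell'}{2\ell}\log_{Z_s}x=-\frac12\nabla_y\log q_s(x,Z_s).
\end{equation}
So the left side of (\ref{eq:stein}) equals $-\frac12\int_\M\langle V,\nabla_yq_s\rangle\dif y$.

The function $q_s(x,\cdot)$ is locally Lipschitz on all of $\M$, including the cut locus, so its almost-everywhere gradient is its weak gradient. Both $q_s$ and $\nabla_yq_s$ are integrable, since the volume of balls grows at most exponentially. Integrate by parts against a cutoff $\chi(\rho/m)$ and let $m\to\infty$. The result is $\frac12\int_\M q_s\dv V\dif y$, which is the right side of (\ref{eq:stein}).
\end{proof}

\section{Proof of Theorems~\ref{thm:walk} and~\ref{thm:tweedie}}\label{app:walk}

\subsection{Counting the Steps}

While $\ell\le r^2/(2d)$ we have $\ell'=1+\kappa\ell/3\le7/6$. Thus $s_0=r^2/(3d)$ satisfies $\ell(s_0)\le r^2/(2d)$, and Lemma~\ref{lem:long} gives
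\[
\PP(\tau_k>s_0\mid\mathcal F_k)\ge\nu/3 .
\]
The walk has passed time $T$ after $\lceil T/s_0\rceil$ steps of duration above $s_0$. Hence $N_T$ is stochastically dominated by a sum of $\lceil T/s_0\rceil$ independent geometric variables of mean $3/\nu$. This proves the claims about $N_T$, and shows that $Z_t$ is defined for all $t$.

\subsection{Integrability of the Velocity}

\begin{lemma}\label{lem:integrable}
Under Assumption~\ref{as:ricci}:
\begin{enumerate}
\item $\E\big[(\int_0^T\|\dot Z_t\|\dif t)^2\big]\le50\,dT\,\E[N_T]$.
\item A fixed $t>0$ is almost surely not a turning time, and $\E\|\dot Z_t\|<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $k<N_T$, let $s_k=\min\{\tau_k,T-t_k\}$. The part of step $k$ inside $[0,T]$ has length $\rho_k=\sqrt{\ell(s_k)}\|\xi_k\|\le R_k$. If $\kappa s_k\le1$, then $\ell(s_k)\le2s_k$, so $\rho_k^2\le2s_k\|\xi_k\|^2$. Suppose that $\kappa s_k>1$. By Lemma~\ref{lem:jacobian},
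\[
\log W_x(v)\le\sqrt{d\kappa}\,\|v\|-\kappa\|v\|^2/6\le3d-\kappa\|v\|^2/12 .
\]
Hence $R_k^2\le12(3d-\log U_k)/\kappa\le12s_k(3d-\log U_k)$. Combining the two cases with the Cauchy--Schwarz inequality and $\sum_ks_k=T$, we get
\[
\Big(\sum_{k<N_T}\rho_k\Big)^2\le T\sum_{k<N_T}\big(2\|\xi_k\|^2+36d-12\log U_k\big).
\]
Each summand has mean $38d+12\le50d$, and Wald's identity gives the claim.

(2) Here constants may depend on $t,d,\kappa,r,\nu$. The sequence $(x_k,R_k)_k$ is determined by $x_0$, the directions $\xi_k/\|\xi_k\|$ and the variables $U_k$. It is therefore independent of the norms $\|\xi_k\|$. Conditionally on this sequence, the finite durations are independent, and
\[
\log\ell(\tau_k)=\log R_k^2-\log\|\xi_k\|^2 .
\]
The variable $\log\|\xi_k\|^2$ has a bounded density. So the conditional density of $\tau_k$ at $s$ is at most $C\ell'(s)/\ell(s)\le C(1/s+\kappa)$.

Let $m\ge1$ and $\eta\le t/2$. If $t_m\in[t-\eta,t]$, then $\tau_k\ge t/(2m)$ for some $k<m$. Conditioning on the other durations and summing over $k$ gives $\PP(t_m\in[t-\eta,t])\le Cm^2\eta$. In particular, $t$ is almost surely not a turning time. The same probability is at most $\PP(N_{2t}>m)\le Ce^{-cm}$. Consequently
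\[
\PP(t-\sigma_t\le\eta)\le\sum_{m\ge1}(Cm^2\eta)^{3/4}(Ce^{-cm})^{1/4}\le C\eta^{3/4},
\]
and $\E(t-\sigma_t)^{-2/3}<\infty$. Finally, $\|\dot Z_t\|\le C(t-\sigma_t)^{-1/2}\max_{k<N_t}\|\xi_k\|$. H\"older's inequality and Wald's identity give
\[
\E\|\dot Z_t\|\le C\big(\E(t-\sigma_t)^{-2/3}\big)^{3/4}\Big(\E\sum_{k<N_t}\|\xi_k\|^4\Big)^{1/4}<\infty .\qedhere
\]
\end{proof}

\subsection{Identifying the Marginals}\label{app:marginals}

Fix $t>0$. On $\{t_k<t\}$, condition on $\mathcal F_k$ and apply (\ref{eq:stein}) with $s=t-t_k$. The events $\{t_k<t<t_{k+1}\}$ partition the probability space up to a null set, and Lemma~\ref{lem:integrable} allows us to sum over $k$. For every $V$ as in Lemma~\ref{lem:step}, we obtain
\begin{equation}\label{eq:steinwalk}
\E\langle V(Z_t),\dot Z_t\rangle=\tfrac12\E[\dv V(Z_t)].
\end{equation}

Let $\phi\in C_c^\infty(\M)$ and $u_t=P_{T-t}\phi$. This function is smooth and solves $\partial_tu+\frac12\Delta u=0$. Its Laplacian $P_{T-t}\Delta\phi$ is bounded. Its gradient is bounded by the Bakry--\'Emery estimate $\|\nabla P_s\phi\|\le e^{\kappa s/2}P_s\|\nabla\phi\|$ \citep{wang2014}. The curve $Z$ is absolutely continuous and has integrable length. Fubini's theorem and (\ref{eq:steinwalk}) with $V=\nabla u_t$ give
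\[
\E[\phi(Z_T)]-\E[P_T\phi(Z_0)]=\int_0^T\E\big[\partial_tu_t(Z_t)+\langle\nabla u_t(Z_t),\dot Z_t\rangle\big]\dif t
=\int_0^T\E\big[(\partial_t+\tfrac12\Delta)u_t(Z_t)\big]\dif t=0 .
\]
Hence $Z_T\sim p_T$ for every $T>0$, which completes the proof of Theorem~\ref{thm:walk}.\qed

\subsection{The Tweedie Formula and Corollary~\ref{cor:loss}}

Let $V$ be smooth and compactly supported. Since $Z_t\sim p_t$, and $p_t$ is smooth and positive, (\ref{eq:steinwalk}) becomes
\[
\E\langle V(Z_t),\dot Z_t\rangle=\frac12\int_\M p_t\dv V\dif y=-\frac12\E\langle V(Z_t),\nabla\log p_t(Z_t)\rangle .
\]
As $V$ is arbitrary, $\E[\dot Z_t\mid Z_t]=-\frac12\nabla\log p_t(Z_t)$. The second expression in Theorem~\ref{thm:tweedie} follows from (\ref{eq:velocity}).

For Corollary~\ref{cor:loss}, the conditional mean of $\hat{\mathcal L}$ given the walk is
\[
\int_\delta^T\big(\|\hat s_t(Z_t)\|^2+4\langle\hat s_t(Z_t),\dot Z_t\rangle\big)\dif t .
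\]
Theorems~\ref{thm:walk} and~\ref{thm:tweedie} give the stated mean. The second moment follows from $|\hat{\mathcal L}|\le TG^2+4G\,\Len$ and Lemma~\ref{lem:integrable}.\qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\paragraph{The form of an exact rule.}
Let $\tau$ be an exact stopping rule at $x$. For smooth $\phi$ and $s>0$, define
\[
I_s(\phi)=\E\big[\one_{\tau>s}\big(\langle\nabla\phi(Z_s),\dot Z_s\rangle-\tfrac12\Delta\phi(Z_s)\big)\big].
\]
This is right-continuous in $s$ and integrable near $0$, because $\|\dot Z_s\|=\|\xi\|/(2\sqrt s)$. Let $\phi$ be an eigenfunction with $\frac12\Delta\phi=-\zeta\phi$. Definition~\ref{def:rule} gives
\[
0=\E\big[e^{\zeta(t\wedge\tau)}\phi(Z_{t\wedge\tau})\big]-\phi(x)=\int_0^te^{\zeta s}I_s(\phi)\dif s\qquad\text{for all }t>0 .
\]
Thus $I_s(\phi)=0$ for all $s>0$. Linear combinations of eigenfunctions are dense in $C^2(\M)$, so this holds for every smooth $\phi$.

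Fix $s$, and let $\Phi=\rho(x,\cdot)^2/(2s)$, a Lipschitz function. On $\{\tau>s\}$ the geodesic is minimizing beyond time $s$. Hence $J_x(\sqrt s\,\xi)>0$ and $\dot Z_s=\frac12\nabla\Phi(Z_s)$ on this event, and the law of $Z_s$ restricted to it has a density $m\in L^1(\M)$. The identity $I_s=0$ says that
\begin{equation}\label{eq:stationary}
\Delta m+\dv(m\nabla\Phi)=0
\end{equation}
in the sense of distributions.

The Green function of $\Delta$ has gradient bounded by $C\rho^{1-d}$ \citep[Chapter~4]{aubin1998}. Since $\nabla\Phi$ is bounded, (\ref{eq:stationary}) implies
\[
m(y)\le C+C\int_\M\rho(y,z)^{1-d}m(z)\dif z\qquad\text{for almost every }y .
\]
By Young's inequality, $m\in L^p$ with $p<2$ then implies $m\in L^{p'}$ with $1/p'=1/p-1/(2d)$. After finitely many iterations $m\in L^2$, and (\ref{eq:stationary}) gives $m\in W^{1,2}$. We may now write (\ref{eq:stationary}) as $\dv(e^{-\Phi}\nabla(me^\Phi))=0$ and test it against $me^\Phi$. This shows that $me^\Phi$ is constant, say $m=a(s)(2\pi s)^{-d/2}e^{-\Phi}$. By (\ref{eq:change}),
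\[
\PP(\tau>s\mid\xi)=a(s)J_x(\sqrt s\,\xi)\qquad\text{almost surely}.
\]
Since $J_x(v)\to1$ as $v\to0$, we have $a(s)\le1$. This proves the second claim.

\paragraph{The Ricci condition.}
Suppose that $\Ric\ge0$, and let $\tau$ be the rule of Algorithm~\ref{alg:walk} with $\kappa=0$. For $u_s=P_{t-s}\phi$, equation (\ref{eq:stein}) gives
\[
\E[u_{t\wedge\tau}(Z_{t\wedge\tau})]-u_0(x)=\int_0^t\E\big[\one_{\tau>s}(\partial_s+\tfrac12\Delta)u_s(Z_s)\big]\dif s=0 .
\]
So this rule is exact.

Conversely, let $\tau$ be exact at $x$. We have $\PP(\tau>s)=a(s)\E J_x(\sqrt s\,\xi)$, and $J_x$ is bounded. Hence $a(0+)=\PP(\tau>0)>0$. Survival probabilities are nonincreasing in time, so for $\theta\in(0,1)$,
\[
a(s)J_x(v)\le a(\theta^2s)J_x(\theta v).
\]
This holds for almost every $v$, and by continuity for all $v$ shorter than the injectivity radius. Let $\theta\to0$ and then $s\to0$ to get $J_x(v)\le1$. The expansion $J_x(v)=1-\frac16\Ric_x(v,v)+O(\|v\|^3)$ now gives $\Ric_x\ge0$.

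\paragraph{The lower bound.}
If $\Ric\ge\kappa_0$, Lemma~\ref{lem:jacobian} gives $J_x(v)\le e^{-\kappa_0\|v\|^2/6}$. By the second claim, every exact rule satisfies
\[
\E[\tau]\le\E\int_0^\infty e^{-\kappa_0s\|\xi\|^2/6}\dif s=\frac6{\kappa_0}\E\|\xi\|^{-2}=\frac6{(d-2)\kappa_0}.
\]
This holds for each step conditionally on the past. If $\E[N_T]<\infty$, then $T\le\sum_{k<N_T}\tau_k$ almost surely, and taking expectations gives $T\le6\,\E[N_T]/((d-2)\kappa_0)$.\qed

\section{Simulation with Drift}\label{app:drift}

\subsection{Proof of Theorem~\ref{thm:gradient}}

View the exponent in (\ref{eq:stopf}) as a function of $\sqrt\ell$. Its derivative is at most
\[
2G\|\xi\|-G(\|\xi\|^2+d)/\sqrt d\le0 .
\]
So the left side of (\ref{eq:stopf}) is nonincreasing from $1$, and it equals $\PP(\tau>s\mid\xi)$. By (\ref{eq:change}) and (\ref{eq:clockf}), the density $q_s$ of $Z_s$ on $\{\tau>s\}$ is proportional, as a function of $y$, to
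\[
\exp\Big(2f(y)-\frac{\rho^2}{2\ell}-\frac{\kappa\rho^2}6-\frac{G\rho^2}{\sqrt{d\ell}}\Big)=\exp\Big(2f(y)-\frac{\ell'}{2\ell}\rho^2\Big),\qquad\rho=\rho(x,y).
\]
Hence $\dot Z_s=\frac{\ell'}{2\ell}\rho\nabla\rho=\nabla f-\frac12\nabla\log q_s$. Integrating by parts as in Lemma~\ref{lem:step}, we get for smooth $u$
\begin{equation}\label{eq:steinf}
\E\big[\one_{\tau>s}\langle\nabla u(Z_s),\dot Z_s\rangle\big]=\E\big[\one_{\tau>s}\big(\tfrac12\Delta u+\langle\nabla f,\nabla u\rangle\big)(Z_s)\big].
\end{equation}

Let $r_1=\min\{r,1/G\}$. While $\ell\le r_1^2/(2d)$ we have $\ell'\le3$, so this range includes $s_0=r_1^2/(6d)$. At time $s_0$ and on $\{\|\xi\|^2\le2d\}$, the exponent in (\ref{eq:stopf}) is at least $-2-3/\sqrt2\ge-5$. Lemma~\ref{lem:long} gives $\PP(\tau>s_0)\ge e^{-5}\nu/3$, and the bound on $\E[N_T]$ follows as before.

Each step is minimizing, so the length of the walk on $[0,T]$ is at most $DN_T$, which is integrable. We may therefore sum (\ref{eq:steinf}) over the steps for almost every time. The computation in Appendix~\ref{app:marginals}, applied to the semigroup of $\frac12\Delta+\langle\nabla f,\nabla\rangle$, identifies the marginals.\qed

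\subsection{A Nonnegative Expansion for General Drifts}

We turn to Theorem~\ref{thm:drift}. Divide $[0,T]$ into $n$ blocks of length $h=T/n$, so that
\begin{equation}\label{eq:block}
h(d\Lambda+\lambda G^2)\le1/C .
\end{equation}
By the Markov property it suffices to treat the block $[0,h]$. Let $P^b_{s,t}$ be the transition operators of (\ref{eq:sde}), which are well defined by Girsanov's theorem. We build a subsolution supported in a small ball, whose remainder is a sum of three explicit terms.

For $0<\tau\le h$, define
\[
L_\tau=48+\log(h/\tau),\qquad r_\tau^2=d\tau L_\tau,\qquad \alpha_\tau=d\Lambda L_\tau,\qquad \beta_\tau=GL_\tau\sqrt{\lambda/\tau},
\]
\[
A_\tau=\int_0^\tau(\alpha_u+\beta_u)\dif u=d\Lambda\tau(L_\tau+1)+2G\sqrt{\lambda\tau}\,(L_\tau+2),\qquad c_*=(2\pi h)^{-d/2}e^{-24d}.
\]
Then $\gamma_\tau(v)>c_*$ exactly when $\|v\|<r_\tau$. Also $r_\tau^2\le48dh<1/\Lambda$, so the second part of Lemma~\ref{lem:jacobian} applies within distance $r_\tau$.

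Let $\psi(z)=(z-1)_+^3/z^2$ for $z>0$. This is a $C^2$ function with $\psi''(z)=6(z-1)_+/z^4$, and
\[
0\le\psi'\le1,\qquad 0\le z^2\psi''(z)\le\tfrac32,\qquad 0\le z-\psi(z)\le\min\{z,3\}.
\]
For $x,y\in\M$, set
\[
g=e^{-A_\tau}(2\pi\tau)^{-d/2}e^{-\rho(x,y)^2/2\tau},\qquad z=g/c_*,\qquad k_0=c_*\psi(z).
\]
The function $k_0$ vanishes for $\rho(x,y)\ge r_\tau$, so it is $C^2$ in $(\tau,x,y)$. For $\rho(x,y)<r_\tau$, write $v=\log_xy$ and $\Theta=\frac12\Delta_x\rho(x,y)^2-d$. The number $\Theta$ is $\rho$ times the radial derivative of $\log J_y$ along the same geodesic, so a geodesic step provides it. We have
\[
\nabla_xg=\frac v\tau g,\qquad
\frac12\Delta_xg=\Big(\frac{\|v\|^2}{2\tau^2}-\frac{d+\Theta}{2\tau}\Big)g,\qquad
\partial_\tau g=\Big(\frac{\|v\|^2}{2\tau^2}-\frac d{2\tau}-\alpha_\tau-\beta_\tau\Big)g .
\]
The chain rule gives
\begin{equation}\label{eq:remainder}
\big(\tfrac12\Delta_x+\langle b_s(x),\nabla_x\rangle-\partial_\tau\big)k_0=k_1+k_2+k_3,
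\end{equation}
where all terms vanish for $\rho(x,y)\ge r_\tau$, and otherwise
\[
k_1=\psi'(z)g\Big(\alpha_\tau-\frac{\Theta}{2\tau}\Big),\qquad
k_2=\psi'(z)g\Big(\beta_\tau+\frac{\langle b_s(x),v\rangle}\tau\Big),\qquad
k_3=c_*z^2\psi''(z)\frac{\|v\|^2}{2\tau^2}.
\]
Only $k_2$ involves the drift. Define $\tilde k_2$ by clipping $\langle b_s(x),v\rangle/\tau$ to $[-\beta_\tau,\beta_\tau]$, and let $\tilde k_i=k_i$ for $i\ne2$. If $\lambda=d$, then $Gr_\tau/\tau\le\beta_\tau$, so $\tilde k_2=k_2$.

We regard these kernels as functions of $v\in T_x\M$, equal to zero for $\|v\|\ge r_\tau$. Let $\pi_{i,\tau}=\gamma_\tau$ for $i=0,1,2$, and let $\pi_{3,\tau}$ be the uniform density on $\{\|v\|<r_\tau\}$. Put
\[
m_0=2,\qquad m_1(\tau)=4\alpha_\tau,\qquad m_2(\tau)=4\beta_\tau,\qquad m_3(\tau)=5e^{-L_\tau/8}/\tau .
\]

\begin{lemma}\label{lem:kernels}
For $i=0,1,2,3$, we have $0\le\tilde k_iJ_x\le m_i\pi_{i,\tau}$. Moreover,
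\[
\int_\M|k_2|\dif y\le m_2,\qquad\int_\M|k_2-\tilde k_2|\dif y\le e^{-\lambda}m_2 .
\]
\end{lemma}

\begin{proof}
On $\|v\|<r_\tau$, Lemma~\ref{lem:jacobian} gives $J_x\le2$ and $|\Theta|/(2\tau)\le\alpha_\tau$. Together with $k_0\le g\le\gamma_\tau$, this proves the first claim for $i\le2$.

For $i=3$, use $c_*=(2\pi\tau)^{-d/2}e^{-dL_\tau/2}$ and $\omega_d\le(2\pi e/d)^{d/2}$ to get
\[
c_*\omega_dr_\tau^d\le(L_\tau e^{1-L_\tau})^{d/2}\le e^{-dL_\tau/4}.
\]
Thus $k_3J_x\le\frac{3}{2\tau}dL_\tau e^{-dL_\tau/4}\pi_{3,\tau}$. The inequality $ue^{-u/4}\le3e^{-u/8}$ bounds this by $m_3\pi_{3,\tau}$.

Under $\gamma_\tau$, the variable $\langle b_s(x),v\rangle/\tau$ is centered Gaussian with variance at most $G^2/\tau\le\beta_\tau^2$. This gives $\int|k_2|\le4\beta_\tau$. With $\xi_1$ a standard normal variable, it also gives
\[
\int_\M|k_2-\tilde k_2|\dif y\le\frac{2G}{\sqrt\tau}\E\big(|\xi_1|-\sqrt\lambda L_\tau\big)_+\le\frac{2G}{\sqrt\tau}e^{-\lambda L_\tau^2/2}\le e^{-\lambda}m_2 .\qedhere
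\]
\end{proof}

Let $\mu_i=\int_0^hm_i(\tau)\dif\tau$ for $i=1,2,3$, and $\mu=\mu_1+\mu_2+\mu_3$. Explicitly,
\[
\mu_1=196\,d\Lambda h,\qquad\mu_2=400\,G\sqrt{\lambda h},\qquad\mu_3=40e^{-6}.
\]
For $C$ large in (\ref{eq:block}), each of these is at most $1/8$, so $\mu\le1/2$.

For $0\le s<t\le h$ and $\tau=t-s$, let $Q_{s,t}$ be the integral operator with kernel $k_0$, and $\mathcal K_{s,t}$ the one with kernel $k_1+k_2+k_3$. On bounded functions, $\|Q_{s,t}\|\le2$ and $\|\mathcal K_{s,t}\|\le(m_1+m_2+m_3)(t-s)$.

Let $\phi$ be continuous. As $s\uparrow t$, we have $Q_{s,t}\phi\to\phi$ uniformly. Indeed, $g$ is an approximate identity, and $0\le g-k_0\le\min\{g,3c_*\}$, whose integral in $y$ tends to zero uniformly in $x$. Apply It\^o's formula to $s\mapsto Q_{s,t}\phi(X_s)$, use (\ref{eq:remainder}), and let $s\uparrow t$. This gives the identity of kernels
\[
P^b_{0,t}=Q_{0,t}+\int_0^tP^b_{0,s}\mathcal K_{s,t}\dif s .
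\]
After $j$ iterations the remainder has norm at most $\mu^j$. Therefore
\begin{equation}\label{eq:series}
P^b_{0,h}=Q_{0,h}+\sum_{j\ge1}\int_{0<s_1<\dots<s_j<h}Q_{0,s_1}\mathcal K_{s_1,s_2}\cdots\mathcal K_{s_j,h}\dif s_1\cdots\dif s_j .
\end{equation}

\subsection{Sampling the Expansion: Proof of Theorem~\ref{thm:drift}}

Let $\tilde P$ be the right side of (\ref{eq:series}) with $\tilde k_2$ in place of $k_2$. All of its terms are nonnegative, so Algorithm~\ref{alg:drift} can sample from it by rejection.

\begin{algorithm}[htbp]
\caption{One block of drifted Brownian motion, started at $x$.}\label{alg:drift}
\begin{algorithmic}[1]
\State Draw $j\ge0$ with probability $(1-\mu)\mu^j$.
\State Draw $(i_1,\tau_1),\dots,(i_j,\tau_j)$ independently with density $m_i(\tau)/\mu$ on $\{1,2,3\}\times(0,h)$.
\State Set $i_0=0$, $\tau_0=h-\tau_1-\dots-\tau_j$, $x_0=x$ and $s_0=0$. If $\tau_0\le0$, return to line 1.
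\For{$l=0,\dots,j$}
\State Draw $v_l\sim\pi_{i_l,\tau_l}$ in $T_{x_l}\M$. Set $x_{l+1}=\exp_{x_l}v_l$ and $s_{l+1}=s_l+\tau_l$.
\State Evaluate $w_l=\tilde k_{i_l}J/(m_{i_l}\pi_{i_l,\tau_l})$ at $(s_l,\tau_l,x_l,v_l)$.
\State With probability $1-w_l$, return to line 1.
\EndFor
\State \Return $x_{j+1}$.
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:kernels} ensures that $w_l\in[0,1]$. Multiplying the proposal densities by the acceptance probabilities shows that one trial succeeds with output in $\dif y$ with probability $\frac{1-\mu}2\tilde P(x,\dif y)$. The output law is therefore the normalization of $\tilde P(x,\cdot)$. If $\lambda=d$, this is exactly $P^b_{0,h}(x,\cdot)$.

For general $\lambda$, replace the factors in (\ref{eq:series}) one at a time. Lemma~\ref{lem:kernels} gives
\[
\|\tilde P(x,\cdot)-P^b_{0,h}(x,\cdot)\|_{L^1}\le2\sum_{j\ge1}j\mu^{j-1}\mu_2e^{-\lambda}\le8\mu_2e^{-\lambda}\le e^{-\lambda}.
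\]
So $\tilde P(x,\cdot)$ has mass at least $1/2$, and its normalization is within $e^{-\lambda}$ of $P^b_{0,h}(x,\cdot)$ in total variation.

Each trial succeeds with probability at least $1/8$. In expectation, a trial uses at most $1/(1-\mu)\le2$ geodesic steps and at most $\mu_2/(1-\mu)\le2\mu_2$ evaluations of $b$. By Wald's identity, a block costs at most $16$ steps and $O(G\sqrt{\lambda h})$ evaluations in expectation. Summing the costs and errors over the $n$ blocks proves the theorem.\qed

\subsection{Proof of Corollary~\ref{cor:sampler}}

Split $[\delta,T]$ into $m=\lceil\log_2(T/\delta)\rceil$ intervals $[a_j,a_{j+1}]$ of lengths $T_j\le a_j$. Let $H$ be as in Lemma~\ref{lem:score}, so that $H=\tilde O(d)$. Put
\[
u=\log\frac{1+4\log(T/\delta)+2\kappa T}{\epsilon^2},\qquad G_j^2=(4/a_j+2\kappa)(H+u).
\]
For $t\in[a_j,a_{j+1})$, let $\bar s_t(x)$ be the projection of $\hat s_t(x)$ onto the ball of radius $G_j$ in $T_x\M$. The projection is a contraction, so
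\[
\|\bar s_t-\nabla\log p_t\|\le\|\hat s_t-\nabla\log p_t\|+(\|\nabla\log p_t\|-G_j)_+ .
\]
Compare (\ref{eq:reverse}) on $[0,T-\delta]$ with the equation whose drift is $\bar s_{T-t}$, both started from $p_T$. Both drifts are bounded. By Girsanov's theorem, Assumption~\ref{as:score} and Lemma~\ref{lem:score}, the KL divergence between the two path laws is
\[
\frac12\int_\delta^T\E_{p_t}\|\bar s_t-\nabla\log p_t\|^2\dif t\le\esc^2+e^{-u}\int_\delta^T(4/t+2\kappa)\dif t\le\esc^2+\epsilon^2 .
\]
By Pinsker's inequality and data processing, the second equation started from $\hat q_0$ ends within $\TV(p_T,\hat q_0)+\esc+\epsilon$ of $p_\delta$.

We simulate this equation by Theorem~\ref{thm:drift} on each interval. Let $n_j$ be the number of blocks on interval $j$, and let $\bar n$ be the value of $\sum_jn_j$ for $\lambda=d$. Choose $\lambda=\min\{d,\log(e\bar n/\epsilon)\}$. The simulation error is then zero or at most $\bar ne^{-\lambda}\le\epsilon$. Next,
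\[
S:=\sum_jG_j^2T_j\le(4m+2\kappa T)(H+u)=\tilde O(d(1+\kappa T)).
\]
Since $\kappa\le\Lambda$, the expected number of geodesic steps is
\[
O\Big(\sum_jn_j\Big)=O(m+d\Lambda T+\lambda S)=\tilde O(d(1+\Lambda T)).
\]
By the Cauchy--Schwarz inequality, the expected number of score evaluations is
\[
O\Big(\sum_jG_j\sqrt{\lambda T_jn_j}\Big)=O\Big(\big(\lambda S\textstyle\sum_jn_j\big)^{1/2}\Big)=\tilde O\big(d\sqrt{(1+\kappa T)(1+\Lambda T)}\big).
\]
This proves the corollary.\qed

\section{Useful Lemmas}

The first lemma is a standard consequence of the Riccati equation. We include the proof to make the dependence on $d$ explicit.

\begin{lemma}\label{lem:jacobian}
Let $\theta\in T_x\M$ be a unit vector, and let $j(\rho)=\log J_x(\rho\theta)$ for $\rho$ below the cut distance.
\begin{enumerate}
\item If $\Ric\ge-\kappa$ for a real number $\kappa$ of either sign, then $j'(\rho)\le\kappa\rho/3$. If $\kappa\ge0$, then also $j(\rho)\le\sqrt{d\kappa}\,\rho$.
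\item Under Assumption~\ref{as:bounded}, $|j'(\rho)|\le\Lambda\rho/3$ for $\rho<\Lambda^{-1/2}$. In this range $|j|\le1/6$ and $|\frac12\Delta\rho^2-d|\le\Lambda\rho^2/3$. Assumption~\ref{as:ricci} holds with $r=\Lambda^{-1/2}$ and $\nu=e^{-1/6}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the orthogonal complement of the geodesic, write the Hessian of $\rho(x,\cdot)$ as $I/\rho+F$. Then $F=O(\rho)$ as $\rho\to0$, and
\[
j'=\tr F=\Delta\rho-\frac{d-1}\rho,\qquad\tfrac12\Delta\rho^2-d=\rho j' .
\]
The traced Riccati equation $(\Delta\rho)'=-\tr(I/\rho+F)^2-\Ric(\nabla\rho,\nabla\rho)$ becomes
\begin{equation}\label{eq:riccati}
(\rho^2j')'=-\rho^2\big(\tr F^2+\Ric(\nabla\rho,\nabla\rho)\big).
\end{equation}
Since $\tr F^2\ge0$, integration gives $j'\le\kappa\rho/3$. For $\kappa\ge0$, Bishop's inequality with $k^2=\kappa/(d-1)$ gives
\[
J_x(\rho\theta)\le\Big(\frac{\sinh k\rho}{k\rho}\Big)^{d-1}\le e^{\sqrt{d\kappa}\,\rho}.
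\]

For the second part, $\rho<\Lambda^{-1/2}$ implies $\rho<r_i$ and $\sqrt K\rho\le1$. By Hessian comparison, the eigenvalues of $I/\rho+F$ lie between $\sqrt K\cot(\sqrt K\rho)$ and $\sqrt K\coth(\sqrt K\rho)$. Hence $\|F\|_{\mathrm{op}}\le K\rho/2$, and
\[
\tr F^2\le dK^2/(4\Lambda)\le\sqrt d\,K/4 .
\]
The right side of (\ref{eq:riccati}) is therefore at most $\Lambda\rho^2$ in absolute value. The remaining claims follow by integration.
\end{proof}

\begin{lemma}\label{lem:long}
Under Assumption~\ref{as:ricci}, for every $x\in\M$ and $0\le a\le r/\sqrt{2d}$,
\[
\E\big[W_x(a\xi)\one_{\|\xi\|^2\le2d}\big]\ge\nu/3 .
\]
\end{lemma}

\begin{proof}
By monotonicity we may take $a=r/\sqrt{2d}$. The event $\{\|\xi\|^2\le2d\}$ has probability at least $1/2$ by Markov's inequality. Conditionally on it, $a\xi$ has a radially decreasing density on the ball of radius $r$. The spherical mean of $W_x$ is also nonincreasing in the radius. By Chebyshev's integral inequality, the conditional mean of $W_x(a\xi)$ is at least
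\[
\frac1{\omega_dr^d}\int_{\|v\|<r}W_x(v)\dif v\ge e^{-\kappa r^2/6}\,\frac{\Vol\{y:\rho(x,y)<r\}}{\omega_dr^d}\ge e^{-1/6}\nu .
\]
The claim follows because $e^{-1/6}/2>1/3$.
\end{proof}

\begin{lemma}\label{lem:score}
Let $\M$ be compact, with diameter at most $D$ and $\Ric\ge-\kappa$. Put
\[
H=d\log(1+2D^2/\delta)+C(1+D\sqrt{d\kappa}),
\]
where $C$ is a sufficiently large universal constant. If $t\ge\delta$, $u\ge0$ and $G\ge\sqrt{(4/t+2\kappa)(H+u)}$, then
\[
\E_{p_t}\big(\|\nabla\log p_t\|-G\big)_+^2\le(4/t+2\kappa)e^{-u}.
\]
\end{lemma}

\begin{proof}
In our time normalization, the Harnack inequality of \citet{liyau1986} gives, for $s,w>0$ and a universal constant $C'$,
\[
p_s(x)\le p_{s+w}(y)\,(1+w/s)^d\exp\big(\rho(x,y)^2/w+C'd\kappa w\big).
\]
Take $s=\delta/2$ and $w=D^2/(1+D\sqrt{d\kappa})$, and average over $y$. This yields $p_{\delta/2}\le\bar p:=e^H/\Vol(\M)$. By the maximum principle, the same bound holds at all later times.

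The gradient estimate of \citet{hamilton1993} states that a solution of $\partial_\tau f=\Delta f$ with $0<f\le\bar p$ satisfies $\tau\|\nabla\log f\|^2\le(1+2\kappa\tau)\log(\bar p/f)$. Apply it to $f(\tau)=p_{t/2+2\tau}$ at $\tau=t/4$ to get
\[
\|\nabla\log p_t\|^2\le(4/t+2\kappa)(H+\Xi),\qquad\Xi:=-\log\big(\Vol(\M)\,p_t\big).
\]
Under $p_t$, the event $\{\Xi>u'\}=\{p_t<e^{-u'}/\Vol(\M)\}$ has probability at most $e^{-u'}$ for every $u'$. Since $(a-G)_+^2\le(a^2-G^2)_+$ for $a\ge0$, the expectation in the lemma is at most
\[
(4/t+2\kappa)\,\E_{p_t}(\Xi-u)_+\le(4/t+2\kappa)e^{-u}.\qedhere
\]
\end{proof}

\end{document}
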